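# A Penalty Proof of the Bitran–Magnanti Theorems on Admissible Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Let X be a nonempty closed convex set in Rⁿ, and let preferences be given by a strictly supported convex cone P, which need not be closed. Suppose that no nonzero recession direction of X lies in the closure of P. We give a short proof that

(i) every admissible point is obtained from an admissible limit of strictly admissible points by subtracting either zero or a vector of cl P \ P, and

(ii) the strictly admissible points form a connected set, and so do the admissible points.

These statements contain the representation theorem of Bitran and Magnanti and their connectedness theorems for convex sets. Both come from one lemma about the maximizers of a quadratic penalty function. The proof uses no minimax theorem, separating hyperplane or approximating sequence of cones.

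## 1. INTRODUCTION

A decision maker with several criteria can usually discard the dominated alternatives long before choosing among the rest. Two questions about the remaining, admissible, alternatives then arise. How many of them are found by maximizing a positively weighted sum of the criteria? Do they form a single piece? Bitran and Magnanti [1] answered both questions for closed convex sets of alternatives and strictly supported convex preference cones, under assumptions on recession directions. They did not require the cone to be closed. This generality matters in vector maximization, where some coordinates describe the decision and play no part in the comparison.

In this paper we reprove their representation and connectedness theorems [1, Theorems 3.1, 3.3 and 3.4] by a single construction. Given an alternative a, we maximize a fixed concave utility minus t times the squared distance to a + P. The gradient of this objective is a strictly positive weight vector, so every maximizer is strictly admissible. As t grows, the maximizers sweep out a connected set. This set starts at a place that does not depend on a, and it accumulates at an admissible point of a + cl P. Each of the three theorems follows in a few lines. Section 2 fixes notation, Section 3 contains the proofs, and Section 4 compares them with earlier arguments.

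The subject goes back to Arrow, Barankin and Blackwell [2], who proved that the strictly admissible points of a compact convex set are dense in the admissible points when P is the nonnegative orthant. For that cone, Peleg [3] gave another proof and established contractibility of the admissible set. For closed cones, density is now commonly proved by dilating the cone (Henig [4], Borwein and Zhuang [5]; see the short account in [6, Theorem 2.1]). Connectedness and stronger properties were studied, under various hypotheses, by Naccache [7], Warburton [8], Luc [9], and Makarov and Rachkovski [10]. The closest work to ours is [1] itself, which contains the only proof we know of the connectedness theorem in the generality considered here.

Several ingredients are borrowed. The limiting argument for a quadratic penalty is classical [11], and penalizing the squared distance to a translated ordering cone is an idea from Wierzbicki's reference point scalarization [12]. The argument that a one-parameter family of solution sets has a connected union appears in [1], [7] and [8]. Hieu [13] recently used it for weak Pareto sets, confining each family to a compact set and attaching all the families to a common core, as we do. Induction on dimension is the device of [1], although we apply it to a different set. Our contribution is the observation that one penalty family does all the work for nonclosed cones.

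## 2. PRELIMINARIES

Throughout, X ⊆ Rⁿ is a nonempty closed convex set and P ⊆ Rⁿ is a convex cone containing the origin. We allow P = {0} and n = 0. A point a ∈ X is *admissible* if X ∩ (a + P) = {a}. A *strict support* of P is a vector r such that r·p > 0 for all nonzero p ∈ P. A point of X is *strictly admissible* if it maximizes r·x over X for some strict support r. We write A(X) and Aˢ(X) for the two sets of points. Clearly Aˢ(X) ⊆ A(X).

The recession cone RC(X) consists of the vectors y such that x + sy ∈ X for all x ∈ X and s ≥ 0. Our hypothesis is

**(H)** P has a strict support q, and cl P ∩ RC(X) = {0}.

**Remark 2.1.** Condition (H) is exactly the hypothesis of the representation theorem in [1]. The connectedness theorems there assume that some strict support r satisfies r·y < 0 for every nonzero y ∈ RC(X). This implies (H), because r·y ≥ 0 on cl P. The converse fails when X contains a line, as it does for P = R²₊ and X = {x : x₁ + x₂ ≤ 0}.

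We use the following textbook facts. For the first two, see [14, Theorems 8.3, 8.4, 6.2 and 6.3].

- An unbounded closed convex set contains a ray. The direction of any ray in a closed convex set belongs to its recession cone.
- A convex set has the same interior as its closure. If this interior is empty, the set lies in a hyperplane.
- If C and D are connected and D meets cl C, then C ∪ D is connected. A union of connected sets with a common point is connected.

Let d(x) be the Euclidean distance from x to P. The function d is convex, positively homogeneous and 1-Lipschitz, and it vanishes exactly on cl P. Since P + P ⊆ P,

$$d(x+p)\le d(x)\qquad (x\in \mathbb R^n,\ p\in P). \tag{2.1}$$

The convex function g = d² is differentiable [15]. To see this, let z be a point of cl P nearest to x. Then

$$g(x+h)\le |x+h-z|^2=g(x)+2(x-z)\cdot h+|h|^2 .$$

Applying this bound to −h and using convexity, we get

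$$g(x+h)\ge 2g(x)-g(x-h)\ge g(x)+2(x-z)\cdot h-|h|^2 .$$

It now follows from (2.1) that

$$\nabla g(x)\cdot p\le 0\qquad (x\in \mathbb R^n,\ p\in P). \tag{2.2}$$

## 3. GLOBAL CHARACTERIZATIONS

Under (H), fix the strict support q and define

$$f(x)=q\cdot x-g(x),\qquad U(a)=X\cap(a+\operatorname{cl}P)\quad (a\in X).$$

The function f is concave and differentiable. By (2.1), f(x + p) > f(x) for every nonzero p ∈ P. The set U(a) is closed and convex and contains a. Since cl P + P ⊆ cl P,

$$x\in U(a),\quad p\in P,\quad x+p\in X\quad\Longrightarrow\quad x+p\in U(a). \tag{3.1}$$

### 3.1 Existence

**Lemma 3.1.** *Assume (H). For every real c, the set {x ∈ X : f(x) ≥ c} is compact.*

*Proof.* The set is closed and convex. If it is unbounded, it contains a ray {x + sy : s ≥ 0} with y ≠ 0. Then y ∈ RC(X), so d(y) > 0 by (H). As d(x + sy) ≥ s d(y) − |x|, the term g(x + sy) grows quadratically in s. Hence f(x + sy) → −∞, a contradiction. ■

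In particular, the set M of maximizers of f over X is nonempty. The next lemma carries the whole argument.

**Lemma 3.2.** *Assume (H), and let a ∈ X. There are a connected set S and a point b such that*

$$M\subseteq S\subseteq A^s(X)\qquad\text{and}\qquad b\in \operatorname{cl}S\cap U(a)\cap A(X).$$

*Proof.* For t ≥ 0, let $M_t$ be the set of maximizers over X of the concave function

$$f_t(x)=f(x)-t\,g(x-a),$$

and let S be the union of the sets $M_t$. Note that $M_0=M$. The set K = {x ∈ X : f(x) ≥ f(a)} is compact by Lemma 3.1. For x ∈ X \ K we have $f_t(x)\le f(x)<f(a)=f_t(a)$. Thus each $M_t$ is a nonempty convex subset of K.

*The points of S are strictly admissible.* Let $x\in M_t$ and $r=\nabla f_t(x)$. By (2.2), r·p ≥ q·p > 0 for all nonzero p ∈ P. Since x maximizes $f_t$ over the convex set X, we have r·(z − x) ≤ 0 for all z ∈ X. Hence x ∈ Aˢ(X).

*The set S is connected.* Suppose that closed sets F₁ and F₂ cover S and have no common point in S. Each $M_t$, being convex, meets exactly one of them. So the sets $T_i=\{t\ge0: M_t\cap F_i\ne\emptyset\}$, i = 1, 2, partition [0, ∞).

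Each $T_i$ is closed. Indeed, if $t_k\to t$ and $x_k\in M_{t_k}\cap F_i$, a subsequence of $(x_k)$ converges to some $x\in K\cap F_i$. Passing to the limit in $f_{t_k}(x_k)\ge f_{t_k}(z)$ for each z ∈ X gives $x\in M_t$. Since [0, ∞) is connected, one of the $T_i$ is empty, and S misses the corresponding $F_i$.

*The point b.* Choose $x_k\in M_k$ for k = 1, 2, …, and let b ∈ K be a cluster point of this sequence. Then b ∈ cl S. The penalty vanishes on U(a), so

$$f(x_k)-k\,g(x_k-a)\ \ge\ f(z)\qquad\text{for all } z\in U(a). \tag{3.2}$$

Since f is bounded on K, taking z = a shows that $g(x_k-a)\to0$. Therefore b ∈ U(a). Dropping the penalty in (3.2) and passing to the limit shows that b maximizes f over U(a). If b + p ∈ X for some nonzero p ∈ P, then b + p ∈ U(a) by (3.1), and f(b + p) > f(b). This is impossible, so b ∈ A(X). ■

### 3.2 Representation

**Theorem 3.1.** *Assume (H). Every a ∈ A(X) has the form a = b − p, where b ∈ A(X) ∩ cl Aˢ(X) and either p = 0 or p ∈ cl P \ P.*

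*Proof.* Take b from Lemma 3.2 and put p = b − a ∈ cl P. If p ∈ P, then p = 0 because a is admissible. ■

### 3.3 Connectedness

For both sets, it suffices to place each point a in a connected subset that contains the fixed nonempty set M. Lemma 3.2 leads from M to b, so it only remains to join b to a inside U(a).

**Theorem 3.2.** *Assume (H). Then Aˢ(X) is nonempty and connected.*

*Proof.* By Lemma 3.2, Aˢ(X) contains M. Let a ∈ Aˢ(X) maximize r·x over X, where r is a strict support. Since r·p ≥ 0 on cl P, every point of U(a) also maximizes r·x. Thus U(a) ⊆ Aˢ(X).

Take S and b from Lemma 3.2. The convex set U(a) meets cl S at b. Hence S ∪ U(a) is a connected subset of Aˢ(X) containing M and a. ■

**Theorem 3.3.** *Assume (H). Then A(X) is nonempty and connected.*

*Proof.* The set A(X) contains M. We prove connectedness by induction on n, the case n = 0 being trivial. Let n ≥ 1 and a ∈ A(X). Since cl P and P have the same interior,

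$$\operatorname{int}U(a)\subseteq X\cap(a+P)=\{a\}.$$

So U(a) has empty interior, and Y = U(a) − a lies in a subspace L of dimension n − 1.

The set Y and the cone P ∩ L satisfy (H) in L. Indeed, the orthogonal projection of q onto L is a strict support of P ∩ L, and RC(Y) ⊆ RC(X).

By (3.1), any point of X that dominates a point of U(a) lies in U(a), and the difference of the two points then lies in P ∩ L. Consequently the set

$$B=A(X)\cap U(a)$$

is the translate by a of the set of admissible points of Y with respect to P ∩ L. By the inductive hypothesis, B is connected.

Take S and b from Lemma 3.2. The set B contains a and meets cl S at b. Hence S ∪ B is a connected subset of A(X) containing M and a. ■

For closed cones the recession assumption can be omitted, and we recover [1, Corollary 3.1] together with connectedness.

**Corollary 3.1.** *Let X be closed and convex, and let P be a strictly supported closed convex cone. Then A(X) ⊆ cl Aˢ(X), and both A(X) and Aˢ(X) are connected (possibly empty).*

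*Proof.* If P ∩ RC(X) contains a nonzero vector y, then x + y dominates x for every x ∈ X, and both sets are empty. Otherwise (H) holds and cl P \ P is empty, so the three theorems apply. ■

The following example shows why Lemma 3.2 produces a connected set rather than a path.

**Example 3.1.** In R³, let P = {0} ∪ {p : p₁ ≥ 0, p₂ ≥ 0, (p₁, p₂) ≠ 0}. Let Γ be the closure of the curve

$$\Bigl(\cos\theta,\ \sin\theta,\ \sin\frac1{\theta-\pi/6}\Bigr),\qquad \frac\pi6<\theta\le\frac\pi3,$$

and let X be the convex hull of Γ. Then X is compact and (H) holds.

The projection of X onto the first two coordinates is the region between a circular arc and its chord. Any point of this region off the arc can be moved within the region in the direction (1, 1), so no point of X above it is admissible. The points of the arc are extreme points of the unit disc, and the part of Γ above each of them is convex. Hence the points of X above the arc are exactly those of Γ. Each of these maximizes a strict support (cos θ, sin θ, 0). Thus A(X) = Aˢ(X) = Γ, a closed topologist's sine curve, which is not path connected.

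## 4. DISCUSSION

The proof in [1] proceeds in three separate stages.

1. The representation theorem rests on a description of the relative interior of the polar cone, an exhaustion of that cone by closed subcones, and a saddle point theorem for unbounded sets.
2. Connectedness of Aˢ(X) uses a different, linear, parametrization. It needs a semicontinuity lemma for an endpoint at which the solution set may be unbounded.
3. Connectedness of A(X) combines these two results with a separation argument, a reduction to full dimension, and an analysis of the admissible points in exposed faces.

Here the family $f_t$ replaces the first two stages. Its gradients supply the strict supports, and all its maximizers lie in one compact set. In the third stage we use U(a) in place of an exposed face. No separating hyperplane is then needed, and the point b that links U(a) to the strictly admissible points is already at hand.

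The dilation proof for closed cones, as presented in [6], constructs a sequence of larger cones, finds a maximal point for each, and separates at each of those points. It yields density, and connectedness requires a further argument. It also does not apply as it stands when cl P contains a line, as in Example 3.1. In that case the only convex cone with cl P \ {0} in its interior is Rⁿ. The penalty argument is unaffected by such lines.

The statements obtained are slightly stronger than those of [1]: the point b in Theorem 3.1 is itself admissible, and Theorems 3.2 and 3.3 allow X to contain lines. Convexity of X is essential to our method. We do not treat the results of [1] on nonconvex sets, namely its Theorem 3.2 and the local theory of its Section 4.
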